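\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,latexsym}
\usepackage[centertags]{amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\Enum}{\mathbb{E}}
\newcommand{\Pnum}{\mathbb{P}}
\newcommand{\Nnum}{\mathbb{N}}
\newcommand{\Rnum}{\mathbb{R}}
\newcommand{\Znum}{\mathbb{Z}}
\newcommand{\vep}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\qed}{\hfill $\Box$\par\medskip}

\begin{document}
\title{Range-Renewal Speed and Hidden Entropy\\ for Random Walks on Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An i.i.d.\ sequence with law $\pi$ drives a random walk once its symbols are mapped, not
necessarily injectively, into a group. For non-elementary walks with a WPD element on a
hyperbolic space, we show that the supremum over such maps of the entropy of the Poisson
boundary relative to the Gromov boundary is an explicit constant $\Lambda(\pi)$, determined by
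the range-renewal speed. For Zariski dense walks on discrete subgroups of a real semisimple
algebraic group of real rank $d$, the entropy relative to the Furstenberg boundary is at most
$d\,\Lambda(\pi)$, and the factor $d$ cannot be lowered in general. In both settings the geometric
boundary is therefore the Poisson boundary whenever $n$ steps take $O(n/\log\log n)$ distinct
values. Neither finite entropy nor any condition on the lengths of the steps is needed.
\end{abstract}

In \cite{CXY2} Chen, Xie and Ying compare the entropy $S(\pi)=-\sum_x\pi_x\log\pi_x$ of a
distribution $\pi$ on $\Nnum$ with the number $R_n$ of distinct values among independent samples
$X_1,\dots,X_n$. Starting from the strong law
\begin{equation}\label{eq: SLLN}
\frac{R_n}{\Enum R_n}\to 1 \hbox{ almost surely}, \qquad \Enum R_n=\sum_x[1-(1-\pi_x)^n]
\end{equation}
(see \cite{CXY1}), they locate the passage from finite to infinite entropy near the speed
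$n/\log n$. In particular, $S(\pi)<\infty$ forces $R_n=o(n/\log n)$.

Finite entropy is also the usual hypothesis in the boundary theory of random walks on groups.
The range-renewal speed still distinguishes between distributions after the entropy has become
infinite, so one may ask which speed that theory really needs. We answer this question for two
large classes of groups, and we determine how much entropy the geometric boundary can miss at
higher speeds.

Let $G$ be a countable group and $f:\Nnum\to G$ any map. Put
$$
g_i:=f(X_i),\qquad w_n:=g_1\cdots g_n,\qquad \mu:=f_*\pi,
$$
and let $\Gamma_\mu$ be the semigroup generated by the support of $\mu$. Every random walk on $G$
arises in this way, for instance with $\pi$ the list of the weights of $\mu$. We consider two settings.

\begin{itemize}
\item[(H)] $G$ acts by isometries on a separable geodesic Gromov hyperbolic space $M$. We put
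$B:=\partial M$ and $d:=1$. The measure $\mu$ is \emph{admissible} if $\Gamma_\mu$ contains two
loxodromic elements with no common fixed point in $B$, and also a loxodromic element $a$ which is
WPD \cite{BF}. This means that for all $o\in M$ and $r>0$ there is $j\ge 1$ such that only finitely many
elements of $G$ move both $o$ and $a^jo$ by at most $r$.
\item[(L)] $G$ is a discrete subgroup of the group $H$ of real points of a connected semisimple
algebraic group of real rank $d\ge1$. We put $B:=H/P$, with $P$ a minimal parabolic subgroup. The
measure $\mu$ is \emph{admissible} if $\Gamma_\mu$ is Zariski dense.
\end{itemize}

We always assume that $G$ carries an admissible measure. Examples are non-elementary hyperbolic
groups, mapping class groups of closed surfaces of genus at least two, and $SL_n(\Znum)$, $n\ge 2$.

For admissible $\mu$ there is a unique $\mu$-stationary probability $\nu$ on $B$, and the walk
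converges to a random point $\xi\in B$ with law $\nu$. In (H) this means $w_no\to\xi$, and $\nu$ has
no atoms \cite[Theorem 1.1]{MT}. In (L) it means $w_n\nu\to\delta_\xi$, and $\nu$ vanishes on proper
Zariski closed sets \cite{GR,GM,BQ}.

Let $\beta$ be the image of the path $(w_n)$ in the Poisson boundary. The functions of $\beta$ are
the functions of the path that are invariant under the time shift, and $\xi$ is one of them. We call
the conditional mutual information
\begin{equation}\label{eq: hidden}
\Delta(\mu):=I(g_1;\beta\mid\xi)=\Enum\log\frac{\Pnum(g_1\mid\beta)}{\Pnum(g_1\mid\xi)}\in[0,\infty]
\end{equation}
the \emph{hidden entropy}. Here $\Pnum(Z\mid\xi)$ denotes the conditional probability of the value
actually taken by $Z$. When the Furstenberg entropies of the two boundaries are finite, $\Delta(\mu)$
is their difference. It vanishes exactly when $(B,\nu)$ is the Poisson boundary
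(Lemma \ref{lem: cocycle}).

Kaimanovich and Vershik \cite{KV} asked whether the two boundaries always coincide on a free group.
Kaimanovich \cite{K} identified them for hyperbolic groups and for discrete subgroups of semisimple
groups, assuming finite entropy and a finite logarithmic moment. Chawla, Forghani, Frisch and Tiozzo
showed that finite entropy suffices, for actions with a WPD element in \cite{CFFT1} and for discrete
subgroups in \cite{CFFT2}. On free semigroups, Forghani and Tiozzo \cite{FT} covered some measures of
infinite entropy, such as those for which the word length has finite entropy. Finally, Chawla and
Frisch \cite{CF} answered the question negatively with a measure of infinite entropy on the free group.

The dividing line between these results is given by the constant
\begin{equation}\label{eq: Lambda}
\Lambda(\pi):=\inf\Bigl\{c>0:\ \sum_{n\ge3}\frac{1}{n\,(\log n)^{1+\Enum R_n/(cn)}\,\log\log n}
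=\infty\Bigr\},
\end{equation}
with $\inf\emptyset:=\infty$. By (\ref{eq: SLLN}), replacing $\Enum R_n$ with $R_n$ gives almost surely
the same value. For example,
\begin{equation}\label{eq: critical}
\Enum R_n\sim\lambda\cdot\frac{n\log\log\log\log n}{\log\log n}
\quad\hbox{implies}\quad\Lambda(\pi)=\lambda .
\end{equation}

\begin{thm}\label{thm: main}
Let $G$ be as in {\rm (H)} or {\rm (L)}, and let $\pi$ be a distribution on $\Nnum$. For every map
$f:\Nnum\to G$ with $f_*\pi$ admissible,
\begin{equation}\label{eq: upper}
\Delta(f_*\pi)\le d\cdot\Lambda(\pi).
\end{equation}
Conversely, if $\pi$ has infinite support, the supremum over these maps satisfies
\begin{equation}\label{eq: lower}
\sup_f\Delta(f_*\pi)\ge\Lambda(\pi).
\end{equation}
Thus it equals $\Lambda(\pi)$ when $d=1$. For $G=SL_2(\Znum)^d\subset SL_2(\Rnum)^d$ it equals
$d\cdot\Lambda(\pi)$.

In particular, for $\pi$ with infinite support, $(B,\nu)$ is the Poisson boundary of every admissible
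$f_*\pi$ if and only if the series in (\ref{eq: Lambda}) diverges for all $c>0$.
\end{thm}

The bound (\ref{eq: upper}) depends only on the weights, however far from the identity $f$ places
them. Its main ingredient is Lemma \ref{lem: local}: if $w_n$ is known to lie in a finite set $F$, then
with probability bounded below the point $\xi$ leaves only $O((\log|F|)^d)$ candidates for $w_n$. The
maps constructed for (\ref{eq: lower}) are not injective, and their values lie in a free submonoid of $G$.

From now on we order the weights so that $\pi_1\ge\pi_2\ge\cdots$. Then $\pi_x\le1/x$. We write
$\bar\pi(x):=\Pnum(X_1>x)$. Four lemmas prepare the proof.

\medskip
The first lemma interprets $\Lambda(\pi)$. For a bounded measurable function $q$, put
$$
J_q(c):=\int_1^\infty e^{-tq(t)/c}\,\frac{dt}{t},\qquad \Lambda[q]:=\inf\{c>0: J_q(c)=\infty\}.
$$
The functional $\Lambda[q]$ is monotone and positively homogeneous in $q$. It does not change when we
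translate the argument of $q$, or add a term $O(1/t)$ to $q$. Part (a) below is a form of the classical
lower class test for maxima \cite{BN,Kl}; we include a proof because we assume no regularity.

\begin{lem}\label{lem: max}
{\rm (a)} Let $Z_i\ge0$ be i.i.d.\ and $q(t):=\Pnum(Z_1>t)$. Then
$\varliminf_n n^{-1}\max_{i\le n}Z_i=\Lambda[q]$ almost surely. If $\Lambda[q]>0$, then $tq(t)\to\infty$.

{\rm (b)} For $Z_i:=\log\log\max(X_i,3)$ we have $\Lambda[q]=\Lambda(\pi)$.
\end{lem}
\noindent\textit{Proof}. \;
(a) Fix $\theta>1$, and put $t_k:=\theta^k$ and $\Sigma(c):=\sum_ke^{-t_kq(t_k)/c}$. On $[t_k,t_{k+1}]$,
$$
\theta^{-1}t_{k+1}q(t_{k+1})\le tq(t)\le\theta\,t_kq(t_k).
$$
So $J_q(c)<\infty$ implies $\Sigma(c/\theta)<\infty$, and hence $tq(t)\to\infty$. Likewise
$J_q(c)=\infty$ implies $\Sigma(\theta c)=\infty$. Given $c'>0$, define
$$
n_k:=\lfloor t_k/c'\rfloor,\qquad E_k:=\{\max_{i\le n_k}Z_i\le t_k\},\qquad
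p_k:=\Pnum(E_k)=(1-q(t_k))^{n_k}.
$$

If $J_q(c)<\infty$, take $c'=c/\theta$. Then $\sum p_k<\infty$, and the Borel--Cantelli lemma shows that
the lower limit is at least $c/\theta^2$.

If $J_q(c)=\infty$, take $c'=\theta^2c$. Since $q(t)\to0$, we get $\sum p_k=\infty$. For large $k<l$ we
have $n_k/n_l\le\gamma:=\theta^{-(l-k)/2}$, and so
$$
\Pnum(E_k\cap E_l)=p_k\,p_l^{1-n_k/n_l}\le p_k\,p_l^{1-\gamma}\le p_k\,(2p_l+2^{1-1/\gamma}).
$$
The last inequality follows by comparing $p_l$ with $2^{-1/\gamma}$. The term $2^{1-1/\gamma}$ is summable
in $l-k$, so by the Kochen--Stone lemma infinitely many $E_k$ occur with positive probability. The lower
limit is a tail variable, and is therefore almost surely at most $\theta^2c$. Now let $\theta\downarrow1$.

(b) For $x>n^2$ we have $1-(1-\pi_x)^n\ge n\pi_x(1-1/n)$. Thus (\ref{eq: SLLN}) gives
\begin{equation}\label{eq: sandwich}
\bar\pi(n^2)-\frac1n\le\frac{\Enum R_n}{n}\le\bar\pi(\sqrt n)+\frac1{\sqrt n}.
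\end{equation}
Let $\rho(t)$ be the value of $\Enum R_n/n$ at $n=\lfloor\exp\exp t\rfloor$. The substitution
$x=\exp\exp t$ shows that $\Lambda(\pi)=\Lambda[\rho]$. Since $q(t)=\bar\pi(\exp\exp t)$ for $t\ge1$,
(\ref{eq: sandwich}) yields $q(t+1)-O(1/t)\le\rho(t)\le q(t-1)+O(1/t)$. Hence
$\Lambda[\rho]=\Lambda[q]$.
\qed

The second lemma is one direction of Kaimanovich's conditional Shannon theorem \cite{K}. The usual
cocycle argument proves this direction without any assumption on the entropy.

\begin{lem}\label{lem: cocycle}
Almost surely, $\varliminf_n-n^{-1}\log\Pnum(w_n\mid\xi)\ge\Delta(\mu)$. Moreover, $\Delta(\mu)=0$ if and
only if $\beta$ is almost surely a function of $\xi$.
\end{lem}
\noindent\textit{Proof}. \;
Let $T$ be the shift of the increments. Then $\xi=w_n\cdot(\xi\circ T^n)$, and $\xi\circ T^n$ is independent
of $g_1,\dots,g_n$. For $g\in\Gamma_\mu$, stationarity gives $g\nu\ll\nu$; put $D_g:=dg\nu/d\nu$. Then
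$$
\Pnum(g_1,\dots,g_n\mid\xi)=\mu(g_1)\cdots\mu(g_n)D_{w_n}(\xi),\qquad
\Pnum(w_n\mid\xi)=\mu^{*n}(w_n)D_{w_n}(\xi).
$$
The same formulas hold for $\beta$, with densities $\widehat D_g$. Put
$\phi_n:=\log[\widehat D_{w_n}(\beta)/D_{w_n}(\xi)]$. The chain rule
$D_{gh}(\zeta)=D_g(\zeta)D_h(g^{-1}\zeta)$ and its analogue for $\widehat D$ give
$\phi_n=\sum_{i<n}\phi_1\circ T^i$.

We have $\Enum e^{-\phi_1}\le\Enum\sum_g\Pnum(g_1=g\mid\xi)=1$, so the negative part of $\phi_1$ is
integrable. By the ergodic theorem, $\phi_n/n\to\Enum\phi_1=\Delta(\mu)$, also when this limit is infinite.
The first assertion follows from
$$
\Pnum(w_n\mid\xi)=e^{-\phi_n}\,\Pnum(w_n\mid\beta)\le e^{-\phi_n}.
$$

If $\Delta(\mu)=0$, then $I(g_1,\dots,g_n;\beta\mid\xi)=\Enum\phi_n=0$ for all $n$. Given $\xi$, the
variable $\beta$ is then independent of the whole path, hence of itself. So it is a function of $\xi$. The
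converse is clear.
\qed

The third lemma is a metric version of the fact that a branch of a finite rooted tree contains only
logarithmically many light edges \cite{ST}.

\begin{lem}\label{lem: halving}
Let $(\mathcal Z,\varrho)$ be a metric space, $0<\delta<1$, and $F$ a non-empty finite set. For $g\in F$, let
$V_g\subset\mathcal Z$ be non-empty with diameter at most $r_g$, where $r_g>0$. Then there are Borel sets
$O_g\subset\mathcal Z$ such that
\begin{itemize}
\item[{\rm (a)}] $V_g\setminus O_g$ has diameter at most $\delta r_g$;
\item[{\rm (b)}] for every $z$, the set $\{\lfloor\log r_g\rfloor: z\in V_g\cap O_g\}$ has at most
$C_\delta\log(2|F|)$ elements, where $C_\delta$ depends only on $\delta$.
\end{itemize}
\end{lem}
\noindent\textit{Proof}. \;
Choose points $z_g\in V_g$ and put
$$
m(z,r):=\#\{h\in F:\varrho(z,z_h)\le r\},\qquad O_g:=\{z: 2\,m(z,\delta r_g/2)\le m(z,2r_g)\}.
$$
Suppose $z,z'\in V_g$ and $\varrho(z,z')>\delta r_g$. The closed balls of radius $\delta r_g/2$ about these
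points are disjoint, and both lie in each of the two balls of radius $2r_g$. The point whose small ball has
the smaller count therefore belongs to $O_g$. This proves (a).

Fix $z$. Suppose $r^{(1)}<\dots<r^{(k)}$ are values of $r_g$ with $z\in V_g\cap O_g$, and that successive
ratios are at least $4/\delta$. Then $m(z,2r^{(1)})\ge1$ and $m(z,2r^{(i+1)})\ge2\,m(z,2r^{(i)})$. Hence
$2^{k-1}\le|F|$, which proves (b).
\qed

\begin{lem}\label{lem: local}
Let $\mu$ be admissible. There are constants $p,C>0$ with the following property. For every non-empty
finite $F\subset G$ there are Borel sets $W_g\subset B$, $g\in F$, such that
\begin{equation}\label{eq: local}
g\nu(W_g)\ge p\ \hbox{ for all } g\in F,\qquad
\sum_{g\in F}1_{W_g}\le C\,(\log(2|F|))^d\ \hbox{ on } B.
\end{equation}
\end{lem}
\noindent\textit{Proof in the setting {\rm (H)}}. \;
Fix $o\in M$ and put $|g|:=\dist(o,go)$. Let $(\cdot|\cdot)$ be the Gromov product at $o$, extended to $B$,
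and let $\varrho\asymp e^{-\alpha(\cdot|\cdot)}$ be a visual metric. Terms $O(1)$ depend only on the
hyperbolicity constant. A change of base point gives
\begin{eqnarray}
(g\zeta|g\zeta')&=&|g|+(\zeta|\zeta')-(g^{-1}o|\zeta)-(g^{-1}o|\zeta')+O(1),\label{eq: base1}\\
(go|g\zeta)&=&|g|-(g^{-1}o|\zeta)+O(1).\label{eq: base2}
\end{eqnarray}

We first show that if $a$ is a WPD loxodromic element and $r>0$, then its attracting point $a^+$ has a
neighbourhood $U$ such that
\begin{equation}\label{eq: WPD}
\#\{u\in G: |u|\le r,\ uU\cap U\ne\emptyset\}<\infty .
\end{equation}
Since $(a^jo)$ is a quasi-geodesic, there is $C_0$ with $(a^jo|a^+)\ge|a^j|-C_0$ for all $j\ge0$. Given $j$,
take $U$ so small that $(\zeta|a^+)\ge|a^j|$ on $U$. If $|u|\le r$ and $\zeta,u\zeta\in U$, then both
$(a^jo|u\zeta)$ and $(ua^jo|u\zeta)$ are at least $|a^j|-C_0-r-O(1)$. Hence
$\dist(a^jo,ua^jo)\le3r+2C_0+O(1)$. This bound does not depend on $j$, so (\ref{eq: WPD}) holds for a
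suitable $j$ by the WPD property.

Take such an $a$ in $\Gamma_\mu$, and take $h\in\Gamma_\mu$ with $ha^+\ne a^+$. The support of $\nu$ is
closed, infinite and mapped into itself by $\Gamma_\mu$. So it contains $a^+$ and $ha^+$, the attracting
points of the WPD elements $a$ and $hah^{-1}$. Choose open neighbourhoods $U_1,U_2$ of these points at
positive distance from each other. By hyperbolicity there is $C_1$ such that each $g\in G$ has an index
$i(g)\in\{1,2\}$ with
\begin{equation}\label{eq: away}
(g^{-1}o|\zeta)\le C_1\quad\hbox{for all }\zeta\in U_{i(g)}.
\end{equation}
Put $V_g:=gU_{i(g)}$. If $V_g$ meets $V_{g'}$ and $\lfloor|g|\rfloor=\lfloor|g'|\rfloor$, then
(\ref{eq: base2}) gives $|g^{-1}g'|\le r$ for a constant $r=2C_1+O(1)$. Shrink $U_1$ and $U_2$ so that
(\ref{eq: WPD}) holds for both with this $r$; this preserves (\ref{eq: away}). Now, for any $\zeta$, the number
of $g$ with $\zeta\in V_g$ and with given values of $\lfloor|g|\rfloor$ and $i(g)$ is uniformly bounded.
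Indeed, for two such elements, $g^{-1}g'$ maps $g'^{-1}\zeta\in U_{i(g)}$ to $g^{-1}\zeta\in U_{i(g)}$.

Let $2p:=\min_i\nu(U_i)>0$. By (\ref{eq: base1}) and (\ref{eq: away}), $g$ multiplies distances in
$U_{i(g)}$ by $e^{-\alpha|g|}$, up to a factor bounded above and below. Apply Lemma \ref{lem: halving} with
$r_g=C_2e^{-\alpha|g|}$ for a large constant $C_2$, and put $W_g:=V_g\cap O_g$. The diameter of
$g^{-1}(V_g\setminus O_g)$ is at most a constant times $\delta$. Since $\nu\otimes\nu$ does not charge the
diagonal, all sets of small enough diameter have $\nu$-measure at most $p$. So $g\nu(W_g)\ge p$ for a
choice of $\delta$ independent of $F$. By Lemma \ref{lem: halving}(b), the elements $g$ with
$\zeta\in W_g$ have only $O(\log(2|F|))$ values of $\lfloor|g|\rfloor$. This proves (\ref{eq: local}).

\medskip
\noindent\textit{Proof in the setting {\rm (L)}}. \;
We use the following standard structure theory (see \cite{BQ}). Write $g=k_ga_gl_g$ in a Cartan
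decomposition $H=KA^+K$ adapted to $P$. Let $N^-$ be the unipotent radical of the opposite parabolic
subgroup, and let $\zeta_0:=P\in B$. The group $K$ is transitive on $B$, and $N^-\zeta_0$ is Zariski open.
The maps $n\mapsto ana^{-1}$ on $N^-$ and $b\mapsto a^{-1}ba$ on $P$ keep compact sets bounded,
uniformly in $a\in A^+$.

For each of the $d$ simple roots $\alpha$ there is an irreducible representation of $H$ on a Euclidean
space, with orthonormal basis $e_1,e_2,\dots$, with these properties. The group $K$ acts by isometries. Each
$a\in A^+$ is diagonal, its first two entries $s_1\ge s_2$ are the largest, and
$s_2/s_1=e^{-\alpha(\log a)}$. The line $\Rnum e_1$ is $P$-invariant, and $\langle ne_1,e_1\rangle=1$ for
$n\in N^-$. For $\zeta=h\zeta_0$ we write $\zeta^\alpha$ for the line $\Rnum he_1$. On lines we use the
metric $\varrho(v,v')=\|v\wedge v'\|/(\|v\|\|v'\|)$.

We have $\nu(l^{-1}N^-\zeta_0)=1$ for every $l\in K$. Exhaust $N^-$ by relatively compact open sets. Lower
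semicontinuity in $l$ and compactness of $K$ then give a compact $\Omega\subset N^-$ with
$\nu(l^{-1}\Omega\zeta_0)\ge1/2$ for all $l\in K$. Put $U_g:=l_g^{-1}\Omega\zeta_0$. There is $\gamma>0$ such
that all unit vectors $v$ on lines of $(\Omega\zeta_0)^\alpha$ satisfy $|v_1|\ge\gamma$. For two such vectors
and $a\in A^+$,
\begin{equation}\label{eq: proj}
\frac{s_2}{s_1}\,|v_1v_2'-v_2v_1'|\le\varrho(av,av')\le\gamma^{-2}\,\frac{s_2}{s_1}.
\end{equation}
For each $\alpha$, apply Lemma \ref{lem: halving} to $V_g=(gU_g)^\alpha$ and
$r_g=\gamma^{-2}e^{-\alpha(\log a_g)}$. Call the resulting sets $O_g^\alpha$, and put
$$
W_g:=\{\zeta\in gU_g:\ \zeta^\alpha\in O_g^\alpha\hbox{ for every }\alpha\}.
$$
The linear form $v\mapsto v_1v_2'-v_2v_1'$ has norm at least $\gamma$. By (\ref{eq: proj}) and
Lemma \ref{lem: halving}(a), there is thus a hyperplane within distance $\delta\gamma^{-3}$ of $\zeta^\alpha$
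for all $\zeta\in U_g$ with $(g\zeta)^\alpha\notin O_g^\alpha$. By irreducibility, the preimage of a
hyperplane is a proper Zariski closed subset of $B$, so it is $\nu$-null. The space of hyperplanes is compact.
Hence for small $\delta$, independent of $F$, these exceptional $\zeta$ have measure at most $1/(4d)$. It
follows that $g\nu(W_g)\ge1/4$.

Now fix $\zeta=k\zeta_0$ with $k\in K$. By Lemma \ref{lem: halving}(b), the vector
$(\lfloor\alpha(\log a_g)\rfloor)_\alpha$ takes $O((\log(2|F|))^d)$ values on $\{g:\zeta\in W_g\}$. For such a
$g$ we have $k\zeta_0=k_ga_gn\zeta_0$ with $n\in\Omega$. So $b:=k^{-1}k_g(a_gna_g^{-1})$ lies in a fixed
compact subset of $P$, and
$$
g=k\,a_g\cdot(a_g^{-1}ba_g)\,n^{-1}l_g\in k\,a_g\,Q
$$
for a fixed compact set $Q\subset H$. If $g$ and $g'$ give the same vector, then $g^{-1}g'$ therefore lies in a
fixed compact set. Since $G$ is discrete, each vector arises from a bounded number of elements $g$.
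\qed

\noindent\textit{Proof of Theorem \ref{thm: main}}. \;
For (\ref{eq: upper}) we may assume $\Lambda(\pi)<\infty$. Fix $c>\Lambda(\pi)$ and put
$$
F_n:=\{f(x_1)\cdots f(x_n):\ x_1,\dots,x_n\le\exp\exp(cn)\}.
$$
Then $\log|F_n|\le ne^{cn}$, and by Lemma \ref{lem: max} almost surely $w_n\in F_n$ infinitely often. Apply
Lemma \ref{lem: local} to each $F_n$, and let $A_n(\zeta):=\{g\in F_n:\zeta\in W_g\}$. We have
$$
|A_n(\zeta)|\le C(2n)^de^{dcn}.
$$

Let $\tau$ be the first $n\ge j$ with $w_n\in F_n$. Given the walk up to the stopping time $\tau$, the point
$\xi$ has law $w_\tau\nu$. So $w_\tau\in A_\tau(\xi)$ with probability at least $p$. Letting $j\to\infty$, we
see that $w_n\in A_n(\xi)$ infinitely often with probability at least $p$. On the other hand, conditioning on
$\xi$ gives
$$
\Pnum\Bigl(w_n\in A_n(\xi),\ \Pnum(w_n\mid\xi)\le n^{-d-2}e^{-dcn}\Bigr)\le C\,2^dn^{-2},
$$
which is summable. Thus with positive probability $\Pnum(w_n\mid\xi)>n^{-d-2}e^{-dcn}$ infinitely often.
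Lemma \ref{lem: cocycle} gives $\Delta(\mu)\le dc$, and (\ref{eq: upper}) follows.

\medskip
For (\ref{eq: lower}) we may assume $\Lambda(\pi)>0$, since any surjection $f:\Nnum\to G$ gives an admissible
measure. We treat the product case at the same time: put $s:=d$ if $G=SL_2(\Znum)^d\subset SL_2(\Rnum)^d$, and
$s:=1$ otherwise. Fix $0<c<\Lambda(\pi)$. We will construct admissible measures $f_*\pi$, depending on an
integer $y_0\to\infty$, with hidden entropy at least $sc-o(1)$.

As in \cite{CF}, we stop a fixed walk according to a randomly chosen rule, so that $\xi$ carries no information
about the choice. Our rules are a variant of the Kruskal count \cite{LRV}: the length of a jump is read from the
letters ahead. We will show that $\beta$ recovers the choice with high probability.

\smallskip
\textit{Step 1: the measure.} If $s=1$, choose free generators $a,b$ of a free subgroup of $G$. In (H) we take
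loxodromic elements with no common fixed point and with $a$ WPD, which is possible by ping-pong. In (L) we take
them to generate a Zariski dense subgroup; every Zariski dense subgroup of $H$ contains such a pair
\cite[Theorem 3]{T}. In the product case we make this choice in $SL_2(\Znum)$. We identify $a,b$ with the digits
$0,1$, so that binary words become group elements.

Choose $\vep\in(0,1)$ and $c_1$ with $c<c_1<(1-\vep)^2\Lambda(\pi)$. Let $Y,Y_1,Y_2,\dots$ be i.i.d.\
non-negative integers with
\begin{equation}\label{eq: levels}
\Pnum(Y\ge y)=\min\bigl\{y^{-1/2},\ (1-\vep)\,\bar\pi(2^{4s2^y})\bigr\},\qquad y\ge1 .
\end{equation}
Note that $\log\log2^{4s2^y}=y\log2+O(1)$. Also $J_{\min(q,q')}\le J_q+J_{q'}$, and $J_{q'}$ is always finite
for $q'\asymp t^{-1/2}$. So the tail $q$ of $Y\log2$ has $\Lambda[q]\ge(1-\vep)\Lambda(\pi)$. By
Lemma \ref{lem: max}, $y\,\Pnum(Y\ge y)\to\infty$, and almost surely
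\begin{equation}\label{eq: room}
(1-\vep)\log2\cdot\max_{i\le n}Y_i\ge c_1n\quad\hbox{for all large } n.
\end{equation}
Put
$$
\eta:=\Pnum(Y\ge y_0),\qquad N:=\lfloor e^{c/\eta}\rfloor .
$$
As $y_0\to\infty$ we have $\eta\to0$, $\eta y_0\to\infty$, $\eta\log N\to c$ and $\log N=o(y_0)$. We take $y_0$
so large that $N\ge2^{4/\vep}$ and $(Ny)^3\le2^y$ for all $y\ge y_0$.

Let $\sigma_1<\sigma_2<\cdots$ be positive integers with $\sigma_i\le i^3$ whose non-zero differences are all
distinct. Such a Sidon sequence is obtained by choosing at each stage the least positive integer that is not of
the form $\sigma_i+\sigma_j-\sigma_k$ with earlier indices.

Let $\omega=(\omega_1,\omega_2,\dots)$ be a tape of independent fair digits. An \emph{instruction} is a pair
$(\kappa,y)$, with \emph{key} $\kappa\in\{1,\dots,N\}$ and \emph{level} $y\ge y_0$. Executed at position
$t\ge0$, it reads the number
$$
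U:=\sum_{j=0}^{y-1}2^j\,\omega_{t+\sigma_{jN+\kappa}}
$$
and moves to $t':=t+2^y+U$. It outputs the \emph{block} $\omega_{t+1}\cdots\omega_{t'}$, which contains all the
cells that were read. The possible blocks have length less than $2^{y+1}$ and form a complete prefix code
$\mathcal D_{\kappa,y}$. A \emph{program} is a non-empty sequence of instructions, executed in order from
position $0$.

Let $\kappa_i$ be independent uniform keys, with the keys, the $Y_i$ and the tape mutually independent. At time
$i$, if $Y_i\ge y_0$, execute $(\kappa_i,Y_i)$ and let $g_i$ be the output. Otherwise let $g_i$ be the identity
$e$. In the product case do this in every coordinate, with the same $Y_i$ but with independent keys and tapes;
$\kappa_i$ then denotes the vector of keys. The end of each block is a stopping time for the tape, so the triples
$(Y_i,\kappa_i,g_i)$ are i.i.d. Let $\mu$ be the law of $g_1$.

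This measure is admissible. Its support contains $\mathcal D^s$ for one of the codes $\mathcal D$. In (H) it
suffices to note that $\mathcal D$ contains a power of $a$ and a power of $b$. In (L), recall that the Zariski
closure of a semigroup is a group. Every binary word is a product of words of $\mathcal D$ followed by one of
finitely many prefixes. So the closure of the semigroup generated by $\mathcal D$ has finite index, and by
connectedness it is the whole group. In the product case, the closure of $\Gamma_\mu$ thus projects densely to
each factor, and so meets that factor in a normal subgroup. This subgroup contains the elements $u^{-1}v$ with
$u\ne v$ in $\mathcal D$, which have infinite order, so it is the whole factor.

\smallskip
\textit{Step 2: $\mu$ is an image of $\pi$.} Regard $g$ as a bin of capacity $\mu(g)$, and place the weights
$\pi_1,\pi_2,\dots$ in the bins one at a time. By (\ref{eq: levels}), all $x\le2^{4s2^{y_0}}$ fit in the bin $e$.

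For a larger $x$, let $y>y_0$ be minimal with $x\le2^{4s2^y}$. On the event $\{Y_1<y\}$ the step $g_1$ takes at
most $2^{s2^y}<\sqrt x$ values. Hence
$$
\sum_g\min\{\mu(g),\pi_x\}\le x^{-1/2}+\Pnum(Y\ge y)\le x^{-1/2}+(1-\vep)\bar\pi(x)<\bar\pi(x).
$$
The last inequality holds for large $y_0$, because $\bar\pi(x)\log\log x\to\infty$ by Lemma \ref{lem: max}. The
unused capacities add up to $\bar\pi(x-1)\ge\bar\pi(x)$, so some bin $f(x)$ still has room for $\pi_x$. The
resulting map satisfies $f_*\pi\le\mu$. Both measures have mass one, so $f_*\pi=\mu$.

\smallskip
\textit{Step 3: two programs rarely meet.} Fix two programs of lengths $m$ and $m'$ with different first keys,
and let $y$ be the highest level occurring in either. Run them on the same tape, and let $t_i$ and $t'_j$ be their
successive positions. We claim that
\begin{equation}\label{eq: meet}
\Pnum\bigl(t_m=t'_{m'},\hbox{ and } t_i\ne t'_j\hbox{ for } 0<i<m,\ 0<j<m'\bigr)\le2^{m+m'-y}.
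\end{equation}
Let $L$ be the sum of all $m+m'$ levels. Prescribing all the numbers read determines all the positions. The
equation $t_m=t'_{m'}$ determines the number read by one instruction of level $y$ from the other numbers. So at
most $2^{L-y}$ prescriptions are compatible with the event.

Fix one of them. Instructions of the same program read disjoint sets of cells. So do the two first instructions,
since their keys differ. Any other pair of instructions starts from two different positions, and reads at most one
common cell by the Sidon property. A common cell requires the two blocks to intersect. Two partitions of an interval
into $m$ and $m'$ blocks have fewer than $m+m'$ intersecting pairs. The prescription therefore fixes at least
$L-m-m'$ digits of the tape, and has probability at most $2^{m+m'-L}$. This proves (\ref{eq: meet}).

\smallskip
\textit{Step 4: good programs.} Give the instruction $(\kappa,y)$ the cost $\log(2Ny(y+1))$, and add costs along a
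program. The sum of $e^{-\mathrm{cost}}$ over all instructions is at most $1/2$, so its sum over all finite
programs is at most $1$. Call a finite or infinite program \emph{good} if each of its non-empty finite initial
segments costs at most $(1-\vep)\log2$ times the highest level in that segment. There are at most
$2^{(1-\vep)y}$ good programs with all levels at most $y$. Each has length at most $y\log2/\log N\le\vep y/4$.

Fix an infinite good program. Suppose it shares a positive position with some good program that has a different
first key. Stop both at their first positive common position, and apply (\ref{eq: meet}). Summing over the highest
level $y$, the initial segment of the fixed program, and the other program, we bound the probability of this event by
\begin{equation}\label{eq: error}
\sum_{y\ge y_0}y\cdot2^{(1-\vep)y}\cdot2^{\vep y/2-y}=\sum_{y\ge y_0}y\,2^{-\vep y/2}=o(1).
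\end{equation}

Next we show that the program executed by the walk is good with probability $1-o(1)$. Let $C_n$ be the cost of the
instructions executed up to time $n$ (in one coordinate), and put
$n_0:=\lfloor(1-\vep)y_0\log2/c_1\rfloor$. The number of instructions executed by time $n_0$ is binomial with mean
$\eta n_0\to\infty$. Moreover $\eta\log N\to c$, and $\Enum[\log(2Y(Y+1));\,Y\ge y_0]\to0$ by
(\ref{eq: levels}). Hence $\Enum|C_{n_0}/n_0-c|\to0$. Apply Doob's inequality to the reversed martingale $C_n/n$,
and use (\ref{eq: room}), whose law does not depend on $y_0$. With probability $1-o(1)$,
$$
C_n\le c_1n\le(1-\vep)\log2\cdot\max_{i\le n}Y_i\quad\hbox{for all } n\ge n_0 .
$$
On this event we also have $C_n\le c_1n_0\le(1-\vep)y_0\log2$ for $n\le n_0$. So the program is good.

\smallskip
\textit{Step 5: the hidden entropy.} Let $\mathcal O_\kappa(\omega)$ be the set of final positions of the finite good
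programs with first key $\kappa$. The words $w_n$ converge to $\omega$. Guess the key $\kappa$ if it is the only key
for which the length of $w_n$ lies in $\mathcal O_\kappa(\omega)$ for all large $n$, and guess $1$ otherwise. In the
product case do this in each coordinate. The guess is a shift-invariant function of the path, hence a function of
$\beta$. The executed program is independent of the tape, and its law does not change on conditioning on
$\{Y_1\ge y_0\}$. By Step 4, the guess equals $\kappa_1$ with conditional probability $1-o(1)$.

Let $\chi:=\kappa_1$ if $Y_1\ge y_0$, and $\chi:=0$ otherwise. The chain rule and Fano's inequality give
\begin{equation}\label{eq: Fano}
I(\chi;\beta)\ge\eta\,\bigl[(1-o(1))\,s\log N-\log2\bigr]=sc-o(1).
\end{equation}

Let $\nu_0$ be the stationary measure of $(\delta_a+\delta_b)/2$. For every finite complete prefix code
$\mathcal D$, induction on its size gives $\sum_{v\in\mathcal D}2^{-\mathrm{length}(v)}\,v\nu_0=\nu_0$. Thus
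$\nu_0^{\otimes s}$ is preserved by the conditional law of $g_1$ given $\chi$. By uniqueness of the stationary
measure, $\nu=\nu_0^{\otimes s}$. It follows that $\xi=g_1\cdot(\xi\circ T)$ is independent of $\chi$. Finally,
$\chi$ and $\beta$ are conditionally independent given $g_1$, and $\xi$ is a function of $\beta$. Therefore
$$
\Delta(\mu)=I(g_1;\beta\mid\xi)\ge I(\chi;\beta\mid\xi)=I(\chi;\beta)\ge sc-o(1).
$$
Letting $y_0\to\infty$ and then $c\uparrow\Lambda(\pi)$ proves (\ref{eq: lower}). Together with (\ref{eq: upper}), it
also proves the assertion about $SL_2(\Znum)^d$. The last assertion of the theorem now follows from
Lemma \ref{lem: cocycle}.
\qed

\begin{rem}
\noindent (1) By Lemma \ref{lem: max} and (\ref{eq: sandwich}), $\Lambda(\pi)=0$ as soon as
\begin{equation}\label{eq: sufficient}
\varliminf_{n\to\infty}\frac{\log\log n}{n}\cdot\Enum R_n<\infty .
\end{equation}
By \cite{CXY2} this holds whenever $S(\pi)<\infty$. So in the settings {\rm (H)} and {\rm (L)},
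Theorem \ref{thm: main} contains the finite entropy identifications of \cite{CFFT1,CFFT2}, which were not used in the
proof. Condition (\ref{eq: sufficient}) also holds for all the infinite entropy examples of \cite{CXY2}, such as
$\pi_x\asymp x^{-1}(\log(x+1))^{-1-\gamma}$ with $0<\gamma\le1$. Every admissible placement of these weights has
Poisson boundary $(B,\nu)$.\\

\noindent (2) If $\sum_x\pi_x\log\log(3/\pi_x)<\infty$, then the variables $Z_i$ of Lemma \ref{lem: max}(b) are
integrable, so $\Lambda(\pi)=0$. Conditions on lengths are also covered, whenever balls of radius $r\ge 1$ in $G$ have at
most $e^{Cr}$ elements. This is the case for word metrics of finitely generated groups, and for the metric of the
symmetric space in {\rm (L)}. The weights $\pi$ of $\mu$ then satisfy $\bar\pi(e^{Cr})\le\mu\{|g|>r\}$. In particular,
a finite logarithmic moment alone gives $\Lambda(\pi)=0$.\\

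\noindent (3) Every $\lambda\in(0,\infty)$ occurs in (\ref{eq: critical}). By (\ref{eq: sandwich}) it suffices to take
$$
\bar\pi(x)=\lambda\cdot\frac{\log\log\log\log x}{\log\log x}
$$
for large $x$. On every non-elementary hyperbolic group, this distribution drives admissible walks with hidden
entropy arbitrarily close to $\lambda$, and none with more.\\

\noindent (4) The upper bound (\ref{eq: upper}) applies in particular to injective maps and to measures with
$\Gamma_\mu=G$. We do not determine the supremum under either of these restrictions. Nor do we determine where it lies
between $\Lambda(\pi)$ and $d\,\Lambda(\pi)$ for a general discrete group of higher rank.
\end{rem}

\end{document}
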